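# A Trace Proof of Neumaier's Criterion for Global Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumaier showed that a strong local minimizer of a quadratic program with finite two-sided linear constraints is global if the value $\alpha$ of a certain linear program is at most 1, and is the only global minimizer if $\alpha<1$. We give a short, self-contained proof of this theorem and of the estimate behind it. After a square root substitution, the estimate reduces to the fact that no eigenvalue of a positive semidefinite matrix exceeds its trace.

**Key words.** Nonconvex quadratic program, global optimality, squared slack variables, trace, cutting plane.

## 1. Introduction

We are concerned with the quadratic program

$$\begin{aligned}&\text{global min}\quad h(x):=\gamma+c^Tx+\tfrac12x^THx\\ &\text{subject to}\quad x\in C:=\{x\in\mathbb R^n\mid \underline b\le Ax\le\bar b\}.\end{aligned}\tag{1}$$

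The data are $\gamma\in\mathbb R$, $c\in\mathbb R^n$, $A\in\mathbb R^{m\times n}$, $\underline b,\bar b\in\mathbb R^m$, and a symmetric, possibly indefinite matrix $H\in\mathbb R^{n\times n}$.

Neumaier [6, Theorem 4] gave a sufficient condition for a strong local minimizer of (1) to be global. He adds a correction that makes $H$ positive semidefinite, and bounds the resulting error by a product of two linear functions. When his test fails, it still supplies a cutting plane. Cuts of this kind go back to Tuy [9] in the concave case. The closest later work known to us is that of Qu, Sun & Xu [8], who use a product of the same shape and find the cut by semidefinite programming. For other sufficient conditions see Neumaier [7] and Beck & Teboulle [2]. We know of no proof of the criterion other than the one in [6].

Here we observe that, in suitable variables, one of the two linear functions is the squared length of a vector and the other is half the trace of a positive semidefinite matrix. The error is half the quadratic form of that matrix at that vector. The whole theorem follows in a few lines, with no auxiliary optimization problem and no separate treatment of vertices. The substitution is a weighted form of the classical device of squared slack variables; see Ding & Wright [4], where similarly scaled Hessians occur in local optimality conditions.

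## 2. Auxiliary Results

Our only estimate is the following. If $M$ is symmetric and positive semidefinite, then its eigenvalues are nonnegative and add up to $\operatorname{tr}M$. Hence, for every vector $u$,

$$u^TMu\le\lambda_{\max}(M)\,u^Tu\le(\operatorname{tr}M)\,u^Tu.\tag{2}$$

We keep the notation of [6]. Fix $x\in C$ and put $g=c+Hx$, so that

$$h(x+\delta)-h(x)=g^T\delta+\tfrac12\delta^TH\delta\qquad(\delta\in\mathbb R^n).\tag{3}$$

The first order conditions at $x$, with multiplier $y\in\mathbb R^m$, are

$$g=A^Ty,\qquad \min\{y_i(\underline b-Ax)_i,\ y_i(\bar b-Ax)_i\}=0\quad(i=1,\dots,m).\tag{4}$$

Put $B=\{i\mid y_i\ne0\}$. A subscript $B$ selects the rows with index in $B$; if $B$ is empty, terms containing such a factor are zero. We also consider the second order condition

$$\delta^TH\delta>0\quad\text{for all }\delta\ne0\text{ with }A_B\delta=0.\tag{5}$$

In [6], a local minimizer $x$ with multiplier $y$ satisfying (4) is called *strong* if $B$ is exactly the set of active constraints, $A_B$ has rank $|B|$, and either $|B|=n$ or $H$ is positive definite on the null space of $A_B$. For $|B|=n$ this null space is zero. So *every strong local minimizer satisfies* (4) *and* (5), and we use nothing else about it.

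Call a symmetric matrix $G$, with rows and columns indexed by $B$, *admissible* if both

$$G\qquad\text{and}\qquad H_0:=H+A_B^TGA_B$$

are positive semidefinite. These are the corrections used in [6]. Their existence is a classical lemma of Finsler [5] and Debreu [3], whose standard proof we include.

**PROPOSITION 1.** *If* (5) *holds, then $G=kI$ is admissible for every sufficiently large integer $k$.*

*Proof.* The sets

$$S_k=\{\delta\mid \|\delta\|_2=1,\ \ \delta^TH\delta+k\|A_B\delta\|_2^2\le0\}\qquad(k=0,1,2,\dots)$$

are compact and decreasing. A point common to all of them would satisfy $A_B\delta=0$ and $\delta^TH\delta\le0$, contrary to (5). Hence $S_k$ is empty for large $k$, which means that $H+kA_B^TA_B$ is positive definite. □

**REMARK.** It is suggested in [6, Section 2, Remark 3] that an admissible matrix might exist at every local minimizer. This is not so. The origin minimizes $h(x)=x_1(1+x_2)$ on $[0,1]\times[-1,1]$, with $A=I$ and $B=\{1\}$, but $H_0=\left(\begin{smallmatrix}G&1\\1&0\end{smallmatrix}\right)$ has determinant $-1$ for every $G$. The obstruction is a known one; see Anstreicher & Wright [1].

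## 3. Main Results

For a strong local minimizer, the next statement is Theorem 4 of [6]. We retain the nonnegative term $\frac12\delta^TH_0\delta$, which appears there within the proof.

**THEOREM 2** (Neumaier). *Let $x\in C$ and $y$ satisfy* (4), *and let $G$ be any admissible matrix. Define*

$$a_i=\frac{G_{ii}}{2y_i}\quad(i\in B),\qquad \alpha=\max\{a_B^TA_B(\tilde x-x)\mid\tilde x\in C\}.$$

*Then for every $\tilde x\in C$, with $\delta=\tilde x-x$, we have $g^T\delta\ge0$ and*

$$h(\tilde x)-h(x)\ \ge\ g^T\delta\,(1-a_B^TA_B\delta)+\tfrac12\delta^TH_0\delta\ \ge\ g^T\delta\,(1-a_B^TA_B\delta).\tag{6}$$

*If $\alpha\le1$, then $x$ is a global minimizer of* (1). *If $\alpha<1$ and* (5) *holds, there is no other global minimizer.*

The maximum defining $\alpha$ exists, since it is that of a bounded linear function on a nonempty polyhedron.

*Proof.* Since $\tilde x\in C$, the number $y_i(A\delta)_i$ lies between the two numbers whose minimum is taken in (4), so it is nonnegative. We may therefore define

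$$D=\operatorname{Diag}\Big(\sqrt{(A\delta)_i/y_i}\Big)_{i\in B},\qquad u=Dy_B.$$

From $A_B\delta=D^2y_B$, $g=A_B^Ty_B$ and $2a_i(A\delta)_i=G_{ii}D_{ii}^2$ we read off

$$A_B\delta=Du,\qquad g^T\delta=u^Tu\ge0,\qquad 2a_B^TA_B\delta=\operatorname{tr}(DGD).\tag{7}$$

Insert $H=H_0-A_B^TGA_B$ into (3), and apply (2) to the positive semidefinite matrix $DGD$:

$$\begin{aligned}h(\tilde x)-h(x)-\tfrac12\delta^TH_0\delta&=u^Tu-\tfrac12u^T(DGD)u\\&\ge u^Tu\,\big(1-\tfrac12\operatorname{tr}(DGD)\big).\end{aligned}\tag{8}$$

By (7) and $\delta^TH_0\delta\ge0$, this is (6).

In particular $h(\tilde x)-h(x)\ge(1-\alpha)\,u^Tu$, so $x$ is a global minimizer if $\alpha\le1$. If $\alpha<1$ and $h(\tilde x)\le h(x)$, the same inequality forces $u=0$. Then $A_B\delta=0$ and $g^T\delta=0$ by (7), hence $\delta^TH\delta\le0$ by (3), and $\delta=0$ by (5). □

The cutting plane and the convex lower bound of [6, Corollary 5 and Proposition 6] follow as well.

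**COROLLARY 3.** *Let $x$, $y$, $G$, $a_B$ and $\alpha$ be as in Theorem* 2.

(i) *If* (5) *holds, then $a_B^TA_B(\tilde x-x)\ge1$ for all $\tilde x\in C\setminus\{x\}$ with $h(\tilde x)\le h(x)$.*

(ii) *The convex function $\delta\mapsto h(x)+(1-\alpha)g^T\delta+\frac12\delta^TH_0\delta$ is at most $h(x+\delta)$ whenever $x+\delta\in C$. Its minimum over these $\delta$ is therefore a lower bound for* (1).

*Proof.* (i) If $h(\tilde x)\le h(x)$ and $a_B^TA_B\delta<1$, then (6) and (7) give $u=0$, and $\delta=0$ follows as above. (ii) Use $g^T\delta\ge0$ and $a_B^TA_B\delta\le\alpha$ in the first inequality of (6). □

**EXAMPLE.** Let $e=(1,\dots,1)^T$ and $\theta\ge0$, and minimize

$$h(x)=e^Tx-\theta(e^Tx)^2$$

on the simplex given by $0\le x\le e$, $-1\le e^Tx\le1$. The origin is a strong local minimizer, with $A_B=I$ and $y_B=e$. The matrix $G=2\theta ee^T$ is admissible and gives $H_0=0$, $a_B=\theta e$ and $\alpha=\theta$. Equality holds throughout (6) at every feasible point. The origin is a global minimizer exactly when $\alpha\le1$, and the only one exactly when $\alpha<1$. Thus neither threshold in Theorem 2 can be relaxed.

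**REMARK.** One may stop at the middle term of (2). Suppose that $B$ is nonempty, and put

$$\Delta=\operatorname{Diag}\Big(\sqrt{(\bar b_i-\underline b_i)/|y_i|}\Big)_{i\in B},\qquad\beta=\tfrac12\lambda_{\max}(\Delta G\Delta).$$

Since $|(A\delta)_i|\le\bar b_i-\underline b_i$, we have $D=\Delta E$ for a diagonal matrix $E$ with entries in $[0,1]$. Hence

$$u^T(DGD)u=(Eu)^T(\Delta G\Delta)(Eu)\le2\beta\,u^Tu.$$

The equation in (8) now gives $h(\tilde x)-h(x)\ge(1-\beta)\,u^Tu$, so the last two assertions of Theorem 2 also hold with $\beta$ in place of $\alpha$. This is a semidefiniteness test of the kind studied in [2, 7]. The explicit upper bound for $\alpha$ in [6, Section 3, Remark 1] is $\frac12\operatorname{tr}(\Delta G\Delta)$, which is at least $\beta$.

## 4. Discussion

The proof in [6] has three parts, which compare with the argument above as follows.

*The product bound.* In [6] this is a separate proposition about quadratic forms on the nonnegative orthant. It is proved by a continuity reduction, a family of concave programs over simplices, and the theorem that such programs have optimal vertices. It is then rescaled by the multipliers. Here all of this is replaced by the substitution (7) and the bound (2). This also explains why the test involves only the diagonal of $G$: the function being maximized is a trace.

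*The correction $G$.* In [6] it is built in two cases, using a null space basis, a right inverse of $A_B$ and two matrix factorizations. For existence, the classical compactness argument of Proposition 1 is enough. The factorizations remain useful in computation, because $G=kI$ may give a needlessly large $\alpha$. Theorem 2 holds for every admissible $G$, so it covers the matrices they produce.

*Uniqueness.* In [6] the cases $|B|=n$ and $|B|<n$ are treated separately. Here both reduce to $u=0$.

The criterion and its two corollaries are Neumaier's, and (2), Proposition 1 and squared slack variables are classical. The contribution of this note is the representation (7), which turns the criterion into an instance of (2).
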